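# A short correctness proof for depth-first Lipschitz global maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murray and Stephens proved that their depth-first form of the Piyavskii–Shubert algorithm, given a univariate Lipschitz function and a valid Lipschitz constant, halts with a global maximum to within any prescribed tolerance. A short, self-contained proof of their theorem is given. Once the origin is placed at a highest point of the graph, accuracy follows by inspecting one recursive call, and no lemmas are needed. Bounds on memory and work, and the extension to functions with a Lipschitz minorant, follow as corollaries, with two boundary cases corrected.

## 1 Introduction

The problem considered here is to find, by finitely many evaluations, a nearly largest value of a function $f:[a,b]\to\mathbb R$ and a point where that value is taken.

**Definition 1.1** *A value $Y=f(X)$, with $X\in[a,b]$, is a* global maximum to within $\epsilon$ *if $Y>\max_{[a,b]}f-\epsilon$.*

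When a Lipschitz constant is known, the algorithm of Piyavskii [6] and Shubert [7] solves this problem by sampling under the highest peak of a saw-tooth upper bound for $f$. Murray and Stephens [5] gave a depth-first version that needs much less memory. Their main result [5, Theorem 3.2] is that this version halts with a global maximum to within $\epsilon$. Their proof, the only earlier one known to me, bounds $f$ on every region that the recursion discards.

The proof below attends to a single maximizer instead. That viewpoint is not new. Wood [8] keeps the optimum inside a bracket made of simplexes, and Baritompa [1] relates such methods to the geometry of the function at its optimum. Following the cells that contain a maximizer is standard in optimistic tree search [3, 4]. The closest argument is that of Bouttier, Cesari, Ducoffe and Gerchinovitz [2, Section 3.1], who justify the error certificate of the ordinary Piyavskii–Shubert algorithm using the Lipschitz inequality only at a maximizer. The contribution here is an invariant that applies this idea directly to the arguments of the depth-first recursion. No result from these papers is assumed.

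Section 2 describes the idea. Section 3 states the algorithm and contains the whole proof, followed by two corollaries. Section 4 compares the proof with earlier arguments.

Throughout, $a<b$, $L>0$, $\epsilon>0$, and $|f(x)-f(x')|\le L|x-x'|$ for all $x,x'\in[a,b]$.

## 2 Conceptual Proof

Each recursive call receives an interval and a height $h$. Suppose that $f$ takes its maximum $M$ at $z$. The invariant is that, along some branch of the recursion,

> the interval of the call contains the interval with centre $z$ and radius $(M-h)/L$.

Along that branch a short interval forces a small error $M-h$. Since the recursion stops only when the next intervals would be short, the answer is accurate. The other branches can only improve the best value found, so their accuracy need not be examined.

In coordinates with $z=0$, $M=0$ and $L=1$, the invariant says that the interval contains $[h,-h]$.

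## 3 The Algorithm and its Proof

The following is Algorithm 3.1 of [5]. The *record* $(x^*,y^*)$ is a best point sampled so far, together with its value. In [5] the current record is passed into and returned from every call, so it may equally be kept in a global variable, as it is here.

**Algorithm 3.1 (Murray–Stephens)**

```
define function global-max(u, v, h)
    m   ← (u + v)/2;            y   ← y*;
    a_l ← u + (y − h)/L;        b_l ← m − (y − f(m))/L;
    a_r ← m + (y − f(m))/L;     b_r ← v − (y − h)/L;
    if b_l − a_l < 2ε/L
        return (x*, y*);
    else
        evaluate f at (a_l + b_l)/2 and (a_r + b_r)/2;
        update the record (x*, y*);
        global-max(a_l, b_l, y);
        global-max(a_r, b_r, y);
        return (x*, y*);
    end if;
end define;
```

**Remarks:**

1. The variable $y$ is local, and holds the record value at the start of the call. The value $f(m)$ has already been sampled by then.
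2. The formulas give $b_l-a_l=b_r-a_r$, so the stopping test applies to both sides.
3. The order of the two recursive calls plays no part below. Every choosing rule of [5] is therefore covered.

**Theorem 3.2 (Murray–Stephens)** *Put*

$$\bar y=\max\{f(a),f(b)\},\qquad a'=a+\frac{\bar y-f(a)}{L},\qquad b'=b-\frac{\bar y-f(b)}{L}.$$

*Start the record at the best of the points $a$, $b$ and $(a'+b')/2$, and let $\bar y\le h_0\le y^*$. Then* `global-max`$(a',b',h_0)$ *halts, and returns $(X,Y)$ such that $Y=f(X)$ is a global maximum to within $\epsilon$.*

The statement in [5] is the case $h_0=y^*$.

**Proof:** *Halting.* We have $a\le a'\le b'\le b$, since $b'-a'=b-a-|f(b)-f(a)|/L\ge0$. The record value never decreases, so $y\ge h$ and $y\ge f(m)$ in every call. Hence a call that recurses passes on two intervals of length at least $2\epsilon/L$, each lying in one half of $[u,v]$. Thus all samples lie in $[a,b]$ and the depth is bounded. The algorithm halts and returns its final record, so $Y=f(X)$, and $Y\ge y$ for every call.

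*Accuracy.* Let $f$ take its maximum $M$ at $z$. Replacing each abscissa $x$ by $L(x-z)$ and each height $t$ by $t-M$ preserves all the formulas, with $L$ replaced by $1$. So we may assume that $L=1$, that $a\le0\le b$, and that

$$f(x)\ge-|x|\qquad\text{for all }x\in[a,b]. \tag{1}$$

We must show that $Y>-\epsilon$.

Say that a call is *good* if $u\le h$ and $v\ge-h$. The first call is good, because $\bar y\le h_0$ and (1) gives

$$a'=(a-f(a))+\bar y\le\bar y,\qquad b'=(b+f(b))-\bar y\ge-\bar y. \tag{2}$$

Consider the last good call to begin. By goodness and (1),

$$\begin{aligned}
&\text{if } m\ge0: &\quad a_l&=(u-h)+y\le y, &\quad b_l&=(m+f(m))-y\ge-y;\\
&\text{if } m\le0: &\quad a_r&=(m-f(m))+y\le y, &\quad b_r&=(v+h)-y\ge-y.
\end{aligned} \tag{3}$$

If this call recursed, then by (3) one of its children would be a later good call. So its stopping test succeeds, and (3) gives

$$-2y\le b_l-a_l=b_r-a_r<2\epsilon .$$

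Therefore $Y\ge y>-\epsilon$. ■

The halting argument also bounds the memory and the work.

**Corollary 3.3** *Let $R=L(b-a)/(2\epsilon)$ and $k=\max\{0,\lfloor\log_2R\rfloor\}$. The run in Theorem 3.2 stores $O(k+1)$ numbers at a time, and makes at most $2^{k+1}-2$ evaluations after the initial three.*

**Proof:** Give the first call depth $0$. A call at depth $d\ge1$ has an interval of length at least $2\epsilon/L$ and at most $2^{-d}(b-a)$, so $d\le k$. Each active call stores a fixed number of values. Each call after the first costs one evaluation, and there are at most $2^{k+1}-2$ such calls. ■

Constant functions attain this count, since their intervals are halved exactly. It agrees with the bound $2^{\lceil\log_2R\rceil}-2$ of [5, Corollary 3.3] when $R>1$ is not a power of two. At powers of two that bound is too small, because the stopping test is strict. For example, when $R=2$ a constant function needs two further evaluations rather than none.

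The accuracy argument used only (1), so it also applies to discontinuous functions.

**Corollary 3.4** *Let $g:[a,b]\to\mathbb R$ have a global maximizer $z$. Suppose that $f\le g$ on $[a,b]$ and $g(z)<f(z)+\delta$. Set up the algorithm as in Theorem 3.2, with $g$ in place of $f$. If $(a'+b')/2\in[a,b]$, then it halts and returns $(X,Y)$ such that $Y=g(X)$ is a global maximum for $g$ to within $\delta+\epsilon$. Otherwise the first call is undefined, but $\bar y$ is already such a maximum.*

**Proof:** Change coordinates as before, with the origin at $(z,f(z))$. Then $g(x)\ge f(x)\ge-|x|$ and $\max g<\delta$. So (1) and (2) hold for $g$, and any sampled value above $-\epsilon$ will do.

If $a'\le b'$, then $[a',b']\subseteq[a,b]$ and the rest of the proof of Theorem 3.2 applies unchanged. If $a'>b'$, then (2) gives $-\bar y\le b'<a'\le\bar y$, so $\bar y>0$. In this case the first call, if it is defined, has $b_l-a_l\le(b'-a')/2<0$ and immediately returns $Y\ge\bar y$. ■

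This is [5, Corollary 3.4], with provision for a first midpoint outside the domain.

## 4 Comparison of Proofs

Halting rests on interval halving both here and in [5]. The simplification is in the proof of accuracy, which in [5] has the following parts:

1. a lemma bounding $f$ on an interval from bounds at its ends;
2. a lemma locating all points at which $f$ can reach the record value;
3. three assertions, covering the trimmed regions, the values of $f$ at the four new endpoints, and the terminal intervals;
4. an induction showing that every call solves its own subproblem.

Here the first three parts are replaced by the four linear inequalities (3), and the fourth by the choice of the last good call. The lemmas are not reproved in another form. They are upper bounds for $f$ at unsampled points, whereas the present argument uses only the lower bound (1), at the sampled points $a$, $b$ and $m$. Indeed the conclusions of both lemmas can fail for the functions of Corollary 3.4, to which the argument still applies. A further economy is that (3) both propagates the invariant and justifies the stopping test.

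One could instead start from the observation in [2] that the saw-tooth cover dominates $f$ at a maximizer. However, Algorithm 3.1 never forms that cover, and its stopping test is local. One would still have to prove that its trimmed intervals are sections of teeth of the cover, taken at record heights that vary during the run, and then relate the terminal calls to the cover's value at the maximizer. The invariant $u\le h$, $v\ge-h$ makes the cover and both of these steps unnecessary.

## 5 Summary

The Murray–Stephens theorem has been proved under its original hypotheses, for any order of recursion, from interval halving and one invariant. The same proof bounds the memory and work, and gives accuracy $\delta+\epsilon$ for functions having a Lipschitz minorant that is within $\delta$ at a maximizer.
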